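# Pulled Coulomb gas at the edge of β-random matrices: the critical wall and an evaporation transition at β = 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $a_1>a_2>\dots$ be the Airy$_\beta$ point process, $\beta>0$. We study $Z_\beta(B,s)=\mathbb E\exp\big(B\sum_i(a_i+s)_+^{3/2}\big)$, the partition function of a Coulomb gas pulled at its edge by a soft wall of exponent $3/2$. The large deviation formula of Krajenbrink and Le Doussal for the pushed gas, $B<0$, has a pole at $B_c=2\beta/3$. We prove that this pole is the threshold of stability, and that for each fixed $s>0$ the formula gives the leading divergence of $\log Z_\beta$ as $B\uparrow B_c$. At the critical point $(B,s)=(B_c,0)$ there is a transition in $\beta$ which the formula does not show. For $\beta>2$ the critical gas exists and its top particle has a power law tail. For $\beta\le2$ it evaporates: as $s\uparrow0$, $Z_2(B_c,s)\asymp|s|^{-5/72}$, while $\log Z_\beta(B_c,s)\sim\frac{3(2-\beta)^2}{4\pi^2\beta}\log^3\frac1{|s|}$ for $\beta<2$. We obtain the number and profile of the escaping charges, and the crossover function near $\beta=2$. The proofs rest on an estimate, uniform in $k$, for the joint density of $k$ outliers. It also gives a necessary and sufficient test for the stability of any locally bounded wall that vanishes on a left half-line.

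---

The generating function of a linear statistic of a random matrix is the partition function of its Coulomb gas in an extra potential. At the soft edge, repulsive potentials have received most of the attention, because they govern the lower tail of the Kardar–Parisi–Zhang equation [1–3]. This Letter concerns an attractive potential which is just strong enough to tear charges away from the edge.

Consider the Gaussian $\beta$ ensemble, with density proportional to $\prod_{i<j}|\lambda_i-\lambda_j|^\beta e^{-\frac{\beta N}4\sum\lambda_i^2}$. As $N\to\infty$ the points $N^{2/3}(\lambda_i-2)$ converge to the Airy$_\beta$ process $a_1>a_2>\dots$ [4]. Krajenbrink and Le Doussal [1] pushed this gas with monomial walls and found that its response changes at the exponent $3/2$. For that exponent put

$$Z_\beta(B,s)=\mathbb E\exp\Big(B\sum_i(a_i+s)_+^{3/2}\Big).\tag{1}$$

Our $B$ is minus theirs, and $s=ut^{2/3}$ in their notation. Their result, for $B<0$ and $s\to+\infty$, reads

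$$\log Z_\beta(B,s)\simeq\frac{\beta}{24}\,\frac{B}{B_c-B}\,s^3,\qquad B_c=\frac{2\beta}3.\tag{2}$$

The pole of (2) lies on the pulled side, outside the range where the formula was derived. We ask whether the pole is real, and what state the gas reaches there.

Existing results do not settle this. Zhong's large deviation principle [5] concerns bounded windows in the scaled variable, whereas near the pole the charges leave every such window. A single distant charge is well understood. Its density was predicted [6] to be asymptotic to

$$w(x)=c_\beta\,x^{\frac12-\frac{3\beta}4}e^{-B_cx^{3/2}},\qquad c_\beta=\frac{\Gamma(1+\beta/2)}{\pi(4\beta)^{\beta/2}}.\tag{3}$$

For the tail of $a_1$, the corresponding power was proved by Dumaz and Virág [7], and the constant by Duan [8] for all $\beta$. For fixed $k\ge2$, Baslingker [9] found the exponential rate of $\mathbb P(a_k>x)$ when $\beta\ge2/k$. At $(B_c,0)$, however, the wall cancels these exponential rates exactly. One then needs the prefactors and the interactions of arbitrarily many charges.

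*The threshold.* The first result says that stability is always decided by one charge.

**Theorem 1.** *Let $\beta>0$.*

*(i) Let $U:\mathbb R\to\mathbb R$ be measurable, locally bounded, and zero on a left half-line. Then*

$$\mathbb E\,e^{\sum_iU(a_i)}<\infty\quad\Longleftrightarrow\quad\int_1^\infty e^{U(x)}w(x)\,dx<\infty .$$

*In particular $Z_\beta(B,s)$ is finite in exactly three cases: $B<B_c$; $B=B_c$ and $s<0$; and $(B,s)=(B_c,0)$ with $\beta>2$.*

*(ii) For every fixed $s>0$, as $B\uparrow B_c$,*

$$\log Z_\beta(B,s)\sim\frac{\beta^2s^3}{36\,(B_c-B)}.\tag{4}$$

Thus (2) gives the correct residue at the pole even when $s$ is not large. The divergence in (i) is what the known tail of $a_1$ suggests. The convergence is the part that needs the many-charge estimate.

*The critical point.* The residue vanishes at $s=0$, where (2) gives no information. When (1) is finite, let $\mathbb P_{B,s}$ be the law of the process reweighted by the exponential in (1). We let $(B,s)$ tend to $(B_c,0)$ along any path with $B\le B_c$, $s\le0$ and $(B,s)\ne(B_c,0)$, and we put

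$$\Lambda=-\log\big(|s|+(B_c-B)^{1/3}\big)\to\infty .$$

For $0<u\le\infty$ let $\mathcal N(u)$ count the points in $(0,e^{2u\Lambda})$. Limits of $\mathcal N(u)$ are in probability under $\mathbb P_{B,s}$. Finally define

$$\mathcal P(h)=\frac1{2\pi}\int_{\mathbb R}\log\Big(1+\frac h{\cosh\pi\xi}\Big)d\xi=\frac18-\frac{\arccos^2h}{2\pi^2},\tag{5}$$

with $\arccos^2h=-\operatorname{arccosh}^2h$ for $h>1$.

**Theorem 2.** *In this limit the following hold.*

*(i) For $\beta>2$, $Z_\beta(B,s)\to Z_\beta(B_c,0)<\infty$ and $\mathbb P_{B,s}\to\mathbb P_{B_c,0}$ in total variation. As $x\to\infty$,*

$$\mathbb P_{B_c,0}(a_1>x)\asymp x^{-3(\beta-2)/4}.$$

*(ii) For $\beta=2$,*

$$\log Z_2(B,s)=\frac5{72}\Lambda+O(1),\qquad\frac{\mathcal N(u)}{\Lambda}\to\frac{\min(u,1)}{3\sqrt3\,\pi}.$$

*(iii) For $0<\beta<2$,*

$$\log Z_\beta(B,s)=\frac{3(2-\beta)^2}{4\pi^2\beta}\Lambda^3+O(\Lambda^2\log\Lambda),\qquad\frac{\mathcal N(u)}{\Lambda^2}\to\frac{3(2-\beta)}{2\pi^2\beta}\min(u,1)^2 .$$

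*(iv) If also $\beta\to2$, with $\frac32(2-\beta)\Lambda\to\lambda\in\mathbb R$, then*

$$\frac{\log Z_\beta(B,s)}\Lambda\to\int_0^1\mathcal P\big(\tfrac12e^{\lambda u}\big)\,du .$$

*At the critical point itself, as $\beta\downarrow2$,*

$$\log Z_\beta(B_c,0)\sim\frac2{3(\beta-2)}\int_0^{1/2}\mathcal P(h)\,\frac{dh}h .$$

For the GUE this gives $Z_2(B_c,s)\asymp|s|^{-5/72}$ and $Z_2(B,0)\asymp(B_c-B)^{-5/216}$.

The closest earlier phenomenon we know is due to Fan, Guionnet, Song and Wang [10]. They let the effective potential of a $\beta$ ensemble vanish at an isolated point outside the support, and find that eigenvalues escape for $\beta<1$ but not for $\beta>1$. Here the effective potential vanishes on a whole half-line attached to the edge. Outliers of weakly confined determinantal gases in the plane are studied in [11].

*The gas of outliers.* Fix $A\le0$ and let $F_\beta(A)=\mathbb P(a_1\le A)$. Let $J_k(x_1,\dots,x_k)$ be the density of $(a_1,\dots,a_k)$ on the event that exactly $k$ points exceed $A$, extended to a symmetric function.

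**Theorem 3.** *The densities $J_k$ exist. There is $C=C(\beta,A)$ such that, for all $k\ge1$ and almost all $x\in[1,\infty)^k$,*

$$J_k(x)=F_\beta(A)\,e^{R}\prod_jw(x_j)\prod_{j<l}\left|\frac{\sqrt{x_j}-\sqrt{x_l}}{\sqrt{x_j}+\sqrt{x_l}}\right|^\beta,\tag{6}$$

*where $-C(Q+Q^3)\le R\le C(Q+Q^2)$ and $Q=\sum_jx_j^{-1/2}$.*

The error depends on the configuration only through $Q$, and $Q$ stays of order one while the gas evaporates. A by-product, which sharpens the right tail estimates of [9] for the limit process, is that for every $\beta>0$ and fixed $k$,

$$\mathbb P(a_k>x)\asymp x^{-3\beta k^2/4}\,e^{-kB_cx^{3/2}},\qquad x\to\infty.\tag{7}$$

Formula (6) explains the transition. In the variable $y=\log\sqrt x$ the pair factor is $|\tanh\frac{y-y'}2|^\beta$, a translation invariant repulsion of short range. At the critical point each charge carries the weight $2c_\beta e^{\frac32(2-\beta)y}dy$. This weight is integrable for $\beta>2$, constant for $\beta=2$, and growing for $\beta<2$. Moving off the critical point cuts it off near $y=\Lambda$.

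We prove Theorem 3 with loop equations, in the tradition of Johansson [12]. The a priori bound adapts an argument of Bourgade, Mody and Pain [13]. Liu and Zhang [14] recently combined loop equations with positive association and log-concavity to treat a fixed number of particles inside a large gap. We use the same three tools. Uniformity in $k$ comes from the fact that the largest error terms have a favourable sign.

*Solitons.* The following heuristic is not used in the proofs. The $-a_i$ are the levels of a Schrödinger operator whose random potential $v$ has action $\frac\beta8\int v^2$. The sharp Lieb–Thirring inequality [15] bounds the sum of $|E_i|^{3/2}$ over negative levels by $\frac3{16}\int v^2$. The two constants balance at $B=B_c$. Every multisoliton potential gives equality, so at the threshold any number of deep solitons can be created at no leading cost, and entropy decides the outcome. Accordingly, the interaction in (6) is the soliton kernel of Lax and Levermore [16]. An analogous threshold problem, for the focusing Gibbs measure of the nonlinear Schrödinger equation, is solved in [17].

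In conclusion, the pole of (2) is a true instability of the edge, and the Dyson index decides whether the gas survives at the critical point. We have not determined the constant prefactor of $Z_2$. Nor have we treated the joint limit $B\uparrow B_c$, $s\downarrow0$, which should connect (4) with Theorem 2.

---

# Supplementary material

We give the proofs of the statements in the Letter. Constants $c,C>0$ may depend on $\beta$ and $A$, but not on the number or the positions of the particles. They can be chosen uniformly for $\beta$ in compact subsets of $(0,\infty)$. We write $\Delta$ for the Vandermonde determinant.

## 1. Mathematical preliminaries

### 1.1 Quoted results

**(P1) Edge limit** [4, Theorems 1.1 and 1.3]. For the density proportional to $|\Delta(\lambda)|^\beta e^{-\frac\beta4\sum\lambda_i^2}$ on $\mathbb R^N$, any fixed number of the largest points $N^{1/6}(\lambda_i-2\sqrt N)$ converge jointly in law to the $a_i$. The $-a_i$ tend to $+\infty$ and are the eigenvalues of $-\partial_y^2+y+2\beta^{-1/2}\xi(y)$ on $\mathbb R_+$, with $\xi$ a white noise. Moreover $F_\beta(A)>0$ for every $A$.

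For a fixed noise, the variational principle makes $a_1$ a convex, hence continuous, function of $\beta^{-1/2}$. So $\mathbb P(a_1<A)$ is lower semicontinuous in $\beta$, and bounded below on compact sets of $\beta$.

**(P2) FKG inequality** [18]. If a probability density $f$ on $\mathbb R^n$ satisfies $f(a\vee a')f(a\wedge a')\ge f(a)f(a')$, then coordinatewise increasing functions are nonnegatively correlated. This applies to densities of the form $\prod_{i<l}(a_i-a_l)_+^\beta\prod_ig(a_i)$, because $u\mapsto u_+^\beta$ is log-concave.

**(P3) Prékopa's theorem** [19]. Marginals of log-concave functions are log-concave.

**(P4) Mehta's integral** [20]. For $b>0$,
$$\int_{\mathbb R^m}|\Delta(t)|^{2b}e^{-|t|^2/2}dt=(2\pi)^{m/2}\prod_{j=1}^m\frac{\Gamma(1+jb)}{\Gamma(1+b)} .$$

**(P5) Szegő's limit theorem for convolution kernels** [21]. If $\mathcal K$ is even, continuous and integrable, with integrable Fourier transform $\hat{\mathcal K}\ge0$, then
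$$\lim_{\ell\to\infty}\ell^{-1}\log\det\big(1+\mathcal K(y-y')\big)_{L^2(0,\ell)}=\frac1{2\pi}\int\log(1+\hat{\mathcal K}).$$

### 1.2 A repulsive gas on the half-line

Let

$$W(y)=-\log\left|\tanh\frac y2\right|=2\sum_{i\ \mathrm{odd}}\frac{e^{-i|y|}}i,\qquad\int_{\mathbb R}W=\frac{\pi^2}2 .$$

Let $W_m$ be the partial sum over $i\le m$. It is positive definite, $0\le W_m\le W$, and

$$W_m(0)\le\log m+C,\qquad\int(W-W_m)e^{|y|}dy\le C/m.\tag{S1}$$

For a configuration $y_1,\dots,y_k>0$ put

$$\mathcal E=\sum_{j<l}W(y_j-y_l),\qquad X=\sum_je^{-y_j/2}.$$

Given a fugacity $\zeta\ge0$ on $\mathbb R_+$ and a function $\Phi\ge0$ of the configuration, define

$$\Xi_\beta[\zeta;\Phi]=\sum_{k\ge0}\frac1{k!}\int_{\mathbb R_+^k}\Phi\,e^{-\beta\mathcal E}\prod_j\zeta(y_j)\,dy_j,\qquad\Xi_\beta[\zeta]=\Xi_\beta[\zeta;1].$$

For integrable $\zeta$ we write $\langle\Phi\rangle=\Xi_\beta[\zeta;\Phi]/\Xi_\beta[\zeta]$.

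**Lemma 1.** *Let $\zeta,\zeta'$ be integrable.*

*(a) We have $|\log\Xi_\beta[\zeta]-\log\Xi_\beta[\zeta']|\le\|\zeta-\zeta'\|_1$. The mean density of the gas is at most $\zeta$. If $\Phi$ depends only on the points in a set $I$, then $\langle\Phi\rangle\le\Xi_\beta[\zeta1_I;\Phi]$.*

*(b) We have $X^2\le C(k+\mathcal E)$. If $\zeta\le C_0e^{3y}$, then $\langle e^{\varepsilon_0X^2}\rangle\le C$, where $\varepsilon_0>0$ and $C$ depend only on $\beta$ and $C_0$.*

*(c) For bounded integrable $\varrho\ge0$ on $\mathbb R$ and $m\ge1$,*

$$\log\Xi_\beta[\zeta]\le\frac\beta2\int\varrho\,(W*\varrho)+e^{\beta W_m(0)/2}\int\zeta\,e^{-\beta W_m*\varrho}.\tag{S2}$$

*If moreover $\varrho$ has compact support, on which $\log\zeta$ is bounded, and $\mathbb E_\varrho$ refers to the Poisson process of intensity $\varrho$, then for $\Psi\ge0$*

$$\log\Xi_\beta[\zeta;e^{-\Psi}]\ge\int\varrho\Big(1+\log\frac\zeta\varrho\Big)-\frac\beta2\int\varrho\,(W*\varrho)-\mathbb E_\varrho\Psi.\tag{S3}$$

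*Proof.* (a) Since $W\ge0$, deleting interactions increases every term. Write $\zeta\le\zeta'+|\zeta-\zeta'|$ and delete all interactions of the points that carry the second weight. This gives $\Xi_\beta[\zeta]\le\Xi_\beta[\zeta']e^{\|\zeta-\zeta'\|_1}$. For the other two claims, delete the interactions of one marked point, or those between $I$ and its complement.

(b) Let $N_i$ count the points in $[i,i+1)$, and let $\theta_i=(1-e^{-1/4})e^{-i/4}$, so that $\sum_{i\ge0}\theta_i=1$. Then

$$X^2\le C\sum_i\theta_ie^{-i/2}N_i^2,\qquad\mathcal E\ge\tfrac12W(1)\sum_iN_i(N_i-1),$$

which proves the first claim. With $c_0=\beta W(1)/4$, part (a) gives

$$\langle e^{c_0N_i^2}\rangle\le\sum_k\frac{(Ce^{3i})^k}{k!}e^{c_0k^2-2c_0k(k-1)}\le e^{C(1+i)^2}.$$

For small $\varepsilon_0$, two applications of Jensen's inequality give

$$\langle e^{\varepsilon_0X^2}\rangle\le\sum_i\theta_i\big\langle\exp(c_0e^{-i/2}N_i^2)\big\rangle\le\sum_i\theta_i\exp\big(Ce^{-i/2}(1+i)^2\big)\le C.$$

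(c) Positive definiteness of $W_m$, applied to $\sum_j\delta_{y_j}-\varrho$, gives

$$\mathcal E\ge\sum_j(W_m*\varrho)(y_j)-\tfrac12\int\varrho\,(W*\varrho)-\tfrac k2W_m(0).$$

Summing over configurations proves (S2). For (S3), apply Jensen's inequality to

$$\Xi_\beta[\zeta;e^{-\Psi}]\ge e^{\int\varrho}\,\mathbb E_\varrho\Big[e^{-\beta\mathcal E-\Psi}\prod_j\frac{\zeta(y_j)}{\varrho(y_j)}\Big].\qquad\square$$

## 2. Details for the Section "The gas of outliers"

### 2.1 Finite size and the loop equation

Fix $A\le0$. For an integer $n$ put

$$\omega=n^{1/3},\qquad V(a)=\omega a+\frac{a^2}{4\omega},\qquad\mathcal Z_m=\int_{\mathbb R^m}|\Delta(a)|^\beta e^{-\beta\sum V(a_i)}da .$$

Let $\mathbb P^{(m)}$ be the corresponding law of $a_1>\dots>a_m$. The substitution $a=n^{1/6}(\lambda-2\sqrt n)$ turns $V$ into $\lambda^2/4-n$. By (P1), for fixed $k$ the top points under $\mathbb P^{(n+k)}$ converge to the Airy$_\beta$ process. Put $F^{(n)}(A)=\mathbb P^{(n)}(a_1\le A)$. We take $n$ so large that $F^{(n)}(A-1)\ge c$.

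Let $\mathbb P_\varnothing$ be $\mathbb P^{(n)}$ conditioned on $a_1\le A$. For $x\in(A,\infty)^k$ let $\mathbb P_x$ be $\mathbb P_\varnothing$ reweighted by $\prod_{i,j}(x_j-a_i)^\beta$. We write $\|\cdot\|_\varnothing$ and $\|\cdot\|_x$ for their $L^2$ norms. The analogue of $J_k$ under $\mathbb P^{(n+k)}$ is

$$J_k^{(n)}(x)=F^{(n)}(A)\,|\Delta(x)|^\beta e^{K(x)},$$
$$e^{K(x)}=\frac{(n+k)!\,\mathcal Z_n}{n!\,\mathcal Z_{n+k}}\,e^{-\beta\sum V(x_j)}\,\mathbb E_\varnothing\prod_{i,j}(x_j-a_i)^\beta.\tag{S4}$$

Let $\rho_n(a)=\frac1\pi\sqrt{-a-a^2/(4\omega^2)}$ be the semicircle of mass $n$ on $[-4\omega^2,0]$. Define

$$S(z)=V'(z)-\sum_{i=1}^n\frac1{z-a_i},\qquad r(z)=V'(z)-\int\frac{\rho_n(a)\,da}{z-a}=\sqrt z\,\sqrt{1+\frac z{4\omega^2}},$$

$$T(z,z')=\sum_{i=1}^n\frac1{(z-a_i)(z'-a_i)},\qquad T_0(z,z')=\int\frac{\rho_n(a)\,da}{(z-a)(z'-a)},$$

and $\delta=S-r$. For $z,z'>0$ we have $r(z)\ge\sqrt z$ and

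$$(T-T_0)(z,z')=\frac{\delta(z)-\delta(z')}{z-z'},\qquad T_0(z,z')\le\frac1{\sqrt z+\sqrt{z'}}.\tag{S5}$$

The last inequality follows from $\rho_n(a)\le\sqrt{|a|}/\pi$.

Let $f_x$ be the density of $a_1$ at $A$ under $\mathbb P_x$. Let $z>0$ and let $\Phi(a)$ be bounded and Lipschitz. Integrate by parts with the vector field $\big(\Phi/(z-a_i)\big)_i$. The density vanishes when two points collide, so only the face $a_1=A$ gives a boundary term. We obtain

$$\begin{aligned}\mathbb E_x\big[\Phi\,(S^2-r^2)(z)\big]={}&\mathbb E_x\Big[\Phi\Big(\big(1-\tfrac2\beta\big)T(z,z)+2\sum_lT(z,x_l)\Big)\Big]\\&-\frac2\beta\,\mathbb E_x\sum_i\frac{\partial_i\Phi}{z-a_i}+\frac2\beta\,\frac{f_x}{z-A}\,\mathbb E_x[\Phi\mid a_1=A].\end{aligned}\tag{S6}$$

Here we used $\sum_iV'(a_i)/(z-a_i)=V'(z)\sum_i(z-a_i)^{-1}-\omega^2/2$ and $r^2=V'^2-\omega^2$. Note that $S^2-r^2=2r\delta+\delta^2$. For non-real $z$ the same identity holds under $\mathbb P^{(n)}$, without the terms containing $x_l$ and $f_x$.

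### 2.2 The gas without outliers

**Lemma 2.** *For real $z,z'\ge1$,*

$$\|\delta(z)\|_\varnothing\le\frac Cz,\qquad\|(T-T_0)(z,z')\|_\varnothing\le\frac C{zz'},\qquad\|T(z,z')\|_\varnothing\le\frac C{\sqrt{z'}} .$$

*Proof.* First take $z$ complex, with $\operatorname{Re}z\ge\frac12$ and $\eta=\operatorname{Im}z>0$, and use the $L^2$ norm of $\mathbb P^{(n)}$. Since $\operatorname{Im}S\ge\eta\sum|z-a_i|^{-2}$, we have

$$|T(z,z)|\le|S|/\eta,\qquad\sum_i|z-a_i|^{-3}\le|S|/\eta^2 .$$

Put $Y=S^2-r^2$ and take $\Phi=\bar Y$ in the loop equation. This gives $\|Y\|^2\le C\|Y\|\,\|S\|/\eta+C\|S\|^2/\eta^2$, so $\|Y\|\le C\|S\|/\eta$. From $\|S\|^2\le|r|^2+\|Y\|$ we then get $\|S\|\le|r|+C/\eta$.

The argument of $r$ lies between $\frac12\arg z$ and $\arg z$. Hence

$$|Y|=|\delta|\,|S+r|\ge|\delta|\operatorname{Im}r\ge|\delta|\,|r|\,\frac{\eta}{2|z|}.$$

As $|r|\ge c$, it follows that $\|\delta(z)\|\le C|z|^2/|\operatorname{Im}z|^3$. By conjugation this also holds in the lower half-plane.

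Now let $z_0\ge1$ be real. On the event $a_1\le A$, the function

$$\delta(z)\big(1-4(z-z_0)^2/z_0^2\big)^3$$

is analytic in the disc $|z-z_0|\le z_0/2$. It has the same value and derivative at $z_0$ as $\delta$. On the boundary circle the second factor has modulus $(4|\operatorname{Im}z|/z_0)^3$, so the product has norm at most $C/z_0$ there. Cauchy's formula, Minkowski's inequality and $F^{(n)}(A)\ge c$ give

$$\|\delta(z_0)\|_\varnothing\le C/z_0,\qquad\|\delta'(z_0)\|_\varnothing\le C/z_0^2 .$$

The bounds on $T$ follow from (S5). $\square$

### 2.3 The force on an outlier

**Lemma 3.** *Let $x\in[1,\infty)^k$ and $Q=\sum_lx_l^{-1/2}$. Define $E_j$ by*

$$2r(x_j)\,\mathbb E_x\delta(x_j)=\big(1-\tfrac2\beta\big)T_0(x_j,x_j)+2\sum_{l=1}^kT_0(x_j,x_l)+E_j .$$

*Then $-C(1+Q)^2/x_j\le E_j\le C(1+Q)/x_j$.*

*Proof. Monotonicity.* The weight $\prod(x_j-a_i)^\beta$ is decreasing in $a$. By (P2),

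$$\mathbb E_x\Phi\le\mathbb E_\varnothing\Phi\quad\text{for every increasing }\Phi.\tag{S7}$$

Applied to $1\{a_1>A-h\}$ with $h\downarrow0$, this gives $f_x\le f_\varnothing$. By (P3), $\log F^{(n)}$ is concave. Therefore

$$f_x\le(\log F^{(n)})'(A)\le-\log F^{(n)}(A-1)\le C .$$

For positive arguments, $T$ is positive and increasing in $a$, while $\delta$ is decreasing. So (S7) applies to $T$, $T^2$ and $\delta_-^2$. Also, (P2) for $\mathbb P_x$ gives $\mathbb E_x[\delta_+\mid a_1=A]\le\mathbb E_x\delta_+$.

*Second moment.* Let $z\ge\min_lx_l$, so that $z^{-1/2}\le Q$. Take $\Phi=\delta(z)_+$ in (S6). The left side is at least $2\sqrt z\,\|\delta_+\|_x^2$. The derivative term is at most

$$\frac2\beta\,\mathbb E_x\sum_i(z-a_i)^{-3}\le\frac2{\beta z}\,\mathbb E_xT(z,z)\le Cz^{-3/2}.$$

By the Cauchy–Schwarz inequality, (S7) and Lemma 2, the other terms on the right total at most $CQ\|\delta_+\|_x$. Hence $\|\delta_+\|_x\le CQz^{-1/2}$. Since also $\|\delta_-\|_x\le\|\delta\|_\varnothing\le C/z$,

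$$\|\delta(z)\|_x\le CQ\,z^{-1/2}.\tag{S8}$$

*Mean of $T$.* Put $D(z)=\mathbb E_x\delta(z)-\mathbb E_\varnothing\delta(z)$, so that $D'(z)=\mathbb E_xT(z,z)-\mathbb E_\varnothing T(z,z)$. The function

$$a\mapsto\frac2{z(z-a)}-\frac1{(z-a)^2}$$

is increasing on $a\le0$. Thus (S7) and (S8) give

$$0\le-D'(z)\le\frac2zD(z)\le CQz^{-3/2}.$$

Average this over $z$ between $x_j$ and $x_l$, and use (S5) and Lemma 2. For all $j,l$ we find

$$-\frac{C(1+Q)}{x_j\sqrt{x_l}}\le\mathbb E_xT(x_j,x_l)-T_0(x_j,x_l)\le\frac C{x_j\sqrt{x_l}}.\tag{S9}$$

*Conclusion.* Take $\Phi=1$ and $z=x_j$ in (S6). Then $E_j$ is the sum of three contributions:

- the errors (S9), with the coefficients they carry in (S6);
- the boundary term, which lies in $[0,C/x_j]$;
- the term $-\mathbb E_x\delta(x_j)^2$, which lies in $[-CQ^2/x_j,0]$.

Adding them proves both bounds. $\square$

### 2.4 Bringing the outliers in from infinity

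Let $q(z)=(V'(z)-r(z))/\omega\in(0,1)$. Then $z=\omega^2(q+q^{-1}-2)$ and $r=\frac\omega2(q^{-1}-q)$. It follows that

$$q'=-\frac q{2\omega r},\qquad T_0(z,z')=\frac{q(z)q(z')}{\omega\,(1-q(z)q(z'))}.\tag{S10}$$

With $q_j=q(x_j)$ define

$$\begin{aligned}M_n(x)={}&\log\frac{(n+k)!\,\mathcal Z_n}{n!\,\mathcal Z_{n+k}}+\beta\sum_j\Big[\int\log(x_j-a)\rho_n(a)\,da-V(x_j)\Big]\\&+\Big(1-\frac{3\beta}2\Big)\sum_j\log(1-q_j^2)-2\beta\sum_{j<l}\log(1-q_jq_l),\end{aligned}$$

and let $R_n=K-M_n$ on $[1,\infty)^k$. From (S4), $\partial_jK=-\beta\,\mathbb E_xS(x_j)$. Differentiating $M_n$ with (S10), we get

$$\partial_jR_n=-\frac{\beta E_j}{2r(x_j)} .$$

Write $x+\tau$ for the shift of all coordinates by $\tau\ge0$, and $Q_\tau=\sum_j(x_j+\tau)^{-1/2}$. Lemma 3 and $r(z)\ge\sqrt z$ give

$$-C(1+Q_\tau)^2\,|\partial_\tau Q_\tau|\le-\partial_\tau R_n(x+\tau)\le C(1+Q_\tau)\,|\partial_\tau Q_\tau|.\tag{S11}$$

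At fixed $n$, $R_n(x+\tau)\to0$ as $\tau\to\infty$. Indeed $q\to0$, and both the logarithm of the expectation in (S4) and its semicircle counterpart equal $\beta nk\log\tau+o(1)$. Integrating (S11) yields

$$-C(Q+Q^3)\le R_n(x)\le C(Q+Q^2).\tag{S12}$$

Next we find the limit of $M_n$ for fixed $k$. The square bracket in its definition equals $\ell_n-\int_0^{x_j}r$, where

$$\ell_n=\int\log|a|\,\rho_n(a)\,da=n\big(2\log\omega+\tfrac12\big).$$

Put $b=\beta/2$. By (P4),

$$\frac{\mathcal Z_m}{\mathcal Z_{m-1}}=e^{\beta n}\sqrt{2\pi}\,\Big(\frac\omega b\Big)^{\frac12+b(m-1)}\frac{\Gamma(1+mb)}{\Gamma(1+b)} .$$

For $m=n+j$ with $j$ fixed, Stirling's formula gives

$$\frac{m\,\mathcal Z_{m-1}}{\mathcal Z_m}\,e^{\beta\ell_n}\sim\frac{\Gamma(1+b)}{2\pi b^b}\,\omega^{1+b-4bj}.$$

The product over $1\le j\le k$ carries the power $\omega^{k(1-3b)-2bk(k-1)}$. Since $\omega(1-q(z))\to\sqrt z$, this power is cancelled exactly by the second line of $M_n$. The constant left for each particle is $2^{1-3b}\Gamma(1+b)/(2\pi b^b)=c_\beta$. Therefore

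$$M_n(x)\to M(x)=\sum_j\log w(x_j)-2\beta\sum_{j<l}\log\big(\sqrt{x_j}+\sqrt{x_l}\big),\tag{S13}$$

locally uniformly on $[1,\infty)^k$, together with first derivatives. The function $|\Delta(x)|^\beta e^{M(x)}$ is the product in (6).

### 2.5 Outliers close to the level $A$

We need an upper bound on all of $(A,\infty)^k$. Put

$$\sigma=1-A,\qquad p=\sqrt{x+\sigma},\qquad y=\log p>0,\qquad\tilde w(x)=c_\beta\,p^{1-3\beta/2}e^{-B_cx_+^{3/2}} .$$

Let $\mathcal E$ and $X$ refer to the points $y_j$. Then

$$e^{-\beta\mathcal E}=|\Delta(x)|^\beta\prod_{j<l}(p_j+p_l)^{-2\beta}.$$

By (S4) and (P3), $K$ is concave on $(A,\infty)^k$. Fix $\tau\ge2\sigma$, so that $x_j+\tau\ge\tau/2\ge1$. Concavity gives

$$K(x)\le(1-\tau\partial_\tau)\,(M_n+R_n)(x+\tau).$$

By (S13) we may replace $M_n$ by $M$, with an error that tends to zero uniformly for bounded $x$. We estimate the three kinds of terms.

- Since $\tau|\partial_\tau Q_\tau|\le Q_\tau$, the bounds (S11) and (S12) show that $R_n$ contributes at most $C(Q_\tau+Q_\tau^2)$.
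- By Taylor's formula, $(1-\tau\partial_\tau)\log w(x_j+\tau)=\log\tilde w(x_j)+O_\tau(1/p_j)$.
- A pair term $\psi(\tau)=-2\beta\log(\sqrt{x_j+\tau}+\sqrt{x_l+\tau})$ has derivative $-\beta[(x_j+\tau)(x_l+\tau)]^{-1/2}$, so it is convex. Hence $\psi(\tau)-\tau\psi'(\tau)\le\psi(\sigma)+\sigma|\psi'(\tau)|$. The terms $\sigma|\psi'(\tau)|$ sum to at most $CQ_\tau^2$.

Now $Q_\tau\le(2/\tau)^{1/4}X$ and $\sum_j1/p_j\le X$. The total error is thus at most $C_\tau X+C\tau^{-1/2}X^2$, with $C$ independent of $\tau$. Given $\varepsilon>0$, we choose $\tau$ large and obtain

$$J_k^{(n)}(x)\le(1+o(1))\,C_\varepsilon\,e^{\varepsilon X^2-\beta\mathcal E}\prod_j\tilde w(x_j).\tag{S14}$$

Here $C_\varepsilon$ does not depend on $k$. For each $k$, the $o(1)$ is uniform for bounded $x$.

### 2.6 Proof of Theorem 3 and comparison with the repulsive gas

Suppose first that $A$ is not an atom of any $a_i$, which excludes at most countably many values. By (P1), the integrals of $J_k^{(n)}$ against continuous functions of compact support in $(A,\infty)^k$ converge to the corresponding Airy$_\beta$ expectations. By (S14) the limit has a density $J_k$, which obeys the same bound. Since $A$ can be arbitrarily negative, no $a_i$ has an atom, and the argument applies to every $A\le0$. Theorem 3 now follows from (S4), (S12) and (S13). $\square$

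If all $x_j\ge1$, then $|\log(w/\tilde w)(x_j)|\le C/p_j$, $\sqrt{x_j}\le p_j$ and $Q\le CX$. So Theorem 3 gives $J_k\ge c\,e^{-CX^3-\beta\mathcal E}\prod_j\tilde w(x_j)$. Combining this with (S14), and changing variables with $dx=2p^2dy$, we obtain the comparison used in the rest of the paper.

**Proposition 4.** *Let $U$ be measurable and vanish on $(-\infty,A]$. Put $\alpha=\frac32(2-\beta)$, $y_0=\frac12\log(1+\sigma)$ and*

$$\zeta(y)=2c_\beta\,e^{\alpha y}\exp\big(U(x)-B_cx_+^{3/2}\big),\qquad x=e^{2y}-\sigma .$$

*For every $\varepsilon>0$ and every function $\Phi\ge0$ of the points above $A$,*

$$c\;\Xi_\beta\big[\zeta1_{y\ge y_0};\Phi e^{-CX^3}\big]\le\mathbb E\big[\Phi\,e^{\sum U(a_i)}\big]\le C_\varepsilon\,\Xi_\beta\big[\zeta;\Phi e^{\varepsilon X^2}\big].\tag{S15}$$

*The constants do not depend on $U$ or $\Phi$.*

Since $X^2\le C(k+\mathcal E)$, the upper bound implies that for every $\beta'\in[0,\beta)$,

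$$\mathbb E\big[\Phi\,e^{\sum U(a_i)}\big]\le C_{\beta'}\,\Xi_{\beta'}[C_{\beta'}\zeta;\Phi].\tag{S16}$$

*Proof of (7).* Take $A=0$, $U=0$ and $\Phi=1\{a_k>x\}$ in (S15). For the lower bound keep only the $k$-particle term. For the upper bound delete the interactions between the $k$ largest points and the others, and use $X^2\le2k^2+2X'^2$, where $X'$ refers to the others. The sum over the others is finite by Lemma 1(b). Both bounds are then comparable to $\int_{(x,\infty)^k}e^{-\beta\mathcal E}\prod_j\tilde w(x_j)dx_j$. Substitute $x_j=x+u_j/\sqrt x$. Each particle gives a factor of order $x^{-3\beta/4}e^{-B_cx^{3/2}}$, each pair gives $x^{-3\beta/2}$, and the remaining integral has a finite positive limit by dominated convergence. $\square$

## 3. Details for the Section "The threshold"

### 3.1 The integral test

Choose $A\le0$ so that $U=0$ on $(-\infty,A]$. We have $\int\zeta\,dy=\int_A^\infty e^U\tilde w\,dx$, which is finite exactly when $\int_1^\infty e^Uw\,dx$ is. The one-particle term of (S15), and (S16) with $\beta'=0$, give

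$$c\int_{y_0}^\infty\zeta\le\mathbb E\,e^{\sum U(a_i)}\le C\exp\Big(C\int_0^\infty\zeta\Big).$$

This proves the test. For $U=B(x+s)_+^{3/2}$, the integrand $e^Uw$ is comparable to

$$x^{\frac12-\frac{3\beta}4}\exp\big((B-B_c)x^{3/2}+\tfrac32Bs\sqrt x\big),$$

which gives the three cases of Theorem 1(i). $\square$

### 3.2 The residue at the pole

Fix $s>0$ and take $A=-s$, so that $p^2=x+s+1$. Put $\kappa=1-B/B_c$ and $p_*=\sqrt{s/\kappa}$. Thus $\kappa\downarrow0$ and $p_*\to\infty$. Expanding the two powers $3/2$ in $\zeta$ gives

$$\log\zeta=\alpha y+\mu+O(1+\kappa p),\qquad\mu=\beta\big(sp-\tfrac23\kappa p^3\big).$$

Consider the trial density

$$\varrho_*(y)=\frac{2\kappa}\pi\,p^2\sqrt{(p_*^2-p^2)_+},\qquad p=e^y,\quad y\in\mathbb R .$$

Its mass is $O(p_*)$, and $\varrho_*\le Cp$. By odd reflection,

$$W*\varrho_*=-\frac{2\kappa}\pi\int_{-p_*}^{p_*}\log|p-t|\;t\sqrt{p_*^2-t^2}\,dt .$$

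This vanishes at $p=0$. By the Hilbert transform of the semicircle, its derivative in $p$ is $\kappa\big(p_*^2-2p^2+2p\sqrt{(p^2-p_*^2)_+}\big)$. Hence

$$\beta\,W*\varrho_*=\mu+\tfrac23\beta\kappa\,(p^2-p_*^2)_+^{3/2}.\tag{S17}$$

It follows that

$$I:=\frac\beta2\int\varrho_*(W*\varrho_*)=\frac12\int\mu\varrho_*=\beta\kappa sp_*^4\Big(\frac1{16}-\frac1{48}\Big)=\frac{\beta s^3}{24\kappa}.$$

This is the right side of (4), and it is of order $p_*^2$.

*Lower bound.* Use (S15) and (S3), with $\varrho=\varrho_*1_{y\ge y_0}$ and $\Psi=CX^3$. The first three cumulants of $X$ under $\mathbb E_\varrho$ are at most $\int\varrho\,p^{-1/2}dy=O(p_*^{1/2})$. So $\mathbb E_\varrho\Psi=O(p_*^{3/2})$. The first integral in (S3) is at least $2I-O(p_*\log p_*)$, and the energy term is at most $I$. Thus $\log Z_\beta\ge I-O(p_*^{3/2})$.

*Upper bound.* Fix $\varepsilon\in(0,1)$. Put $\beta'=\beta/(1+\varepsilon)$ and $\varrho=(1+\varepsilon)^2\varrho_*$. By (S17), $(W*\varrho_*)/p$ is a positive continuous function of $p/p_*$ with limit $s$ at zero. So $W*\varrho_*\ge cp$ for $p\le2p_*$. By (S1), $(W-W_m)*\varrho_*\le Cp/m$. We can therefore choose $m$, independent of $\kappa$, so that

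$$\beta'\,W_m*\varrho\ge\mu+c_\varepsilon p\qquad\text{for }p\le2p_* .$$

For $p>2p_*$ the same inequality holds because $\mu\le-\beta sp$ there. The last integral in (S2) thus stays bounded as $\kappa\downarrow0$. With (S16) this gives $\log Z_\beta\le(1+\varepsilon)^3I+O_\varepsilon(1)$. Letting $\varepsilon\downarrow0$ proves Theorem 1(ii). $\square$

## 4. Details for the Section "The critical point"

### 4.1 Reduction to the repulsive gas

Now $B\le B_c$ and $s\le0$. Take $A=0$, so that $p^2=x+1$ and

$$\zeta=2c_\beta\,e^{\alpha y-v},\qquad v=(B_c-B)x^{3/2}+B\big(x^{3/2}-(x+s)_+^{3/2}\big)\ge0 .$$

We have $v\le C\big((B_c-B)p^3+|s|p\big)$. For large $\Lambda$ and $y\ge\Lambda$ the reverse inequality holds with another constant. Therefore

$$v\le Ce^{y-\Lambda}\quad(y\le\Lambda),\qquad v\ge ce^{y-\Lambda}\quad(y\ge\Lambda).\tag{S18}$$

Since $\zeta\le2c_\beta e^{3y}$, Lemma 1(b) applies to $\zeta$ and to $\zeta1_{y\ge y_0}$. On the right of (S15) take $\varepsilon=\varepsilon_0/2$. On the left use Jensen's inequality, and then Lemma 1(a) to restore the interval $[0,y_0]$. This gives

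$$\log Z_\beta(B,s)=\log\Xi_\beta[\zeta]+O(1).\tag{S19}$$

The same holds at $(B_c,0)$ when $\beta>2$, with $v=0$. In both cases the error is uniform for $\beta$ near $2$.

By (S15), (S19) and the Cauchy–Schwarz inequality, every event $\mathcal A$ determined by the positive points satisfies

$$\mathbb P_{B,s}(\mathcal A)\le C\,\langle1_{\mathcal A}\rangle^{1/2}.\tag{S20}$$

So it suffices to prove the limits of $\mathcal N(u)$ for the repulsive gas. There $\mathcal N(u)$ counts the points with $y<u\Lambda+O(1)$.

### 4.2 The case $\beta>2$

The weight in (1) converges pointwise to the critical weight and is dominated by it. The critical weight is integrable by Theorem 1(i). Dominated convergence gives the convergence of $Z_\beta$ and the convergence in total variation.

At the critical point $\zeta=2c_\beta e^{\alpha y}$ with $\alpha<0$. Take $\Phi=1\{a_1>x\}$ with $x\ge1$. The one-particle term of (S15), and (S16) with $\beta'=0$, show that $\mathbb P_{B_c,0}(a_1>x)$ is comparable to

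$$\int_{\frac12\log(1+x)}^\infty\zeta(y)\,dy\asymp x^{\alpha/2}.$$

This proves Theorem 2(i). $\square$

### 4.3 The case $\beta=2$

**Lemma 5.** *Let $I_1,\dots,I_d$ be disjoint bounded intervals in $\mathbb R_+$ and let $h_i\ge0$. Then*

$$\log\Xi_2\Big[\sum_i\frac{h_i}{2\pi}1_{I_i}\Big]=\sum_i|I_i|\,\mathcal P(h_i)+O(1),$$

*with an error bounded in terms of $d$ and $\max_ih_i$.*

*Proof.* Let $\zeta_1,\zeta_2$ be bounded and supported on opposite sides of a point. The ratio $\Xi_2[\zeta_1+\zeta_2]/(\Xi_2[\zeta_1]\Xi_2[\zeta_2])$ is the mean of the cross interaction factor for two independent gases. By Jensen's inequality and Lemma 1(a), its logarithm lies between

$$-2\iint\zeta_1(y)\zeta_2(y')W(y-y')\,dy\,dy'\quad\text{and}\quad0 .$$

The double integral is bounded, because $\int_0^\infty yW(y)dy<\infty$.

This reduces the claim to one interval. It also shows that $g(\ell)=\log\Xi_2[\frac h{2\pi}1_{[0,\ell]}]$ satisfies $|g(m\ell)-mg(\ell)|\le Cm$ for all integers $m\ge1$. So it is enough to prove $g(\ell)/\ell\to\mathcal P(h)$.

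Cauchy's determinant gives

$$e^{-2\mathcal E}=\det\Big[\frac{2\sqrt{p_jp_l}}{p_j+p_l}\Big]=\det\Big[\frac1{\cosh\frac{y_j-y_l}2}\Big].$$

Hence $e^{g(\ell)}$ is the Fredholm determinant in (P5) for $\mathcal K(y)=h/(2\pi\cosh\frac y2)$. Its Fourier transform is $h/\cosh\pi\xi$, which gives the integral in (5).

For the closed form put $h=\cos\vartheta$. The derivative of the integral in $\vartheta$ is

$$-\frac{\sin\vartheta}{\pi^2}\int_0^\infty\frac{dt}{\cosh t+\cos\vartheta}=-\frac\vartheta{\pi^2},$$

and the integral vanishes at $\vartheta=\pi/2$. This proves (5) for $h\le1$, and analytic continuation gives the rest. $\square$

At $\beta=2$ we have $\alpha=0$ and $2c_2=1/(4\pi)$, which corresponds to $h=\frac12$. By (S18), $\|\zeta-\frac1{4\pi}1_{[0,\Lambda]}\|_1\le C$. So (S19) and Lemmas 1(a) and 5 give

$$\log Z_2(B,s)=\mathcal P(\tfrac12)\Lambda+O(1),\qquad\mathcal P(\tfrac12)=\frac18-\frac1{18}=\frac5{72}.$$

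Next multiply $\zeta$ by $e^\theta$ on the set counted by $\mathcal N(u)$. For each real $\theta$ the same lemmas give

$$\log\langle e^{\theta\mathcal N(u)}\rangle=\min(u,1)\,\Lambda\,\big[\mathcal P(\tfrac12e^\theta)-\mathcal P(\tfrac12)\big]+O_\theta(1).$$

Chernoff's inequality, with small $\theta$ of either sign, shows that $\mathcal N(u)/\Lambda$ tends to $\min(u,1)\cdot\frac12\mathcal P'(\frac12)$. Since $\frac12\mathcal P'(\frac12)=1/(3\sqrt3\pi)$, Theorem 2(ii) follows from (S20). $\square$

### 4.4 The case $\beta<2$

Fix $\theta\in\mathbb R$ and a bounded Lipschitz function $g$ on $\mathbb R$. Constants in this subsection may depend on them. Put

$$\mu(y)=\alpha y+\theta\Lambda\,g(y/\Lambda),\qquad\zeta_\theta=2c_\beta e^{\mu-v}.$$

The Lipschitz constant of $\mu$ is bounded independently of $\Lambda$. We claim that

$$\log\Xi_\beta[\zeta_\theta]=\frac1{\beta\pi^2}\int_0^\Lambda\mu_+^2\,dy+O(\Lambda^2\log\Lambda).\tag{S21}$$

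In both directions we use $\int\varrho\,(W*\varrho)\le\frac{\pi^2}2\int\varrho^2$.

*Lower bound.* In (S3) take $\Psi=0$ and $\varrho=\frac2{\beta\pi^2}\mu_+1_{[0,\Lambda]}$. The quantity $\int\varrho\mu-\frac{\beta\pi^2}4\int\varrho^2$ is the main term of (S21). On $[0,\Lambda]$ we have $\varrho\le C\Lambda$ and $v\le C$. The remaining terms are therefore at least $-C\Lambda^2\log\Lambda$.

*Upper bound.* Let $\Lambda'=\Lambda+2\log\Lambda$. By (S18), $\int_{\Lambda'}^\infty\zeta_\theta\le1$ for large $\Lambda$. In (S2) take $m=\lceil\Lambda\rceil$ and

$$\varrho=\frac2{\beta\pi^2}\,(\mu_++C_1)\,1_{[-\log\Lambda,\ \Lambda'+\log\Lambda]} .$$

By (S1), the integral of $W_m$ over $[-\log\Lambda,\log\Lambda]$ is $\frac{\pi^2}2-O(1/\Lambda)$. Also $\int|y|W<\infty$. Hence on $[0,\Lambda']$

$$\beta\,W_m*\varrho\ge(1-C/\Lambda)(\mu_++C_1)-C\ge\mu,$$

provided the constant $C_1$ is large, since $\mu_+\le C\Lambda$ there. The second term of (S2) is then $O(\Lambda^{1+\beta/2})=O(\Lambda^2)$. The first is at most $\frac{\beta\pi^2}4\int\varrho^2$, which equals the right side of (S21). This proves the claim.

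For $\theta=0$ the main term is $\alpha^2\Lambda^3/(3\beta\pi^2)$. With (S19) this is the stated asymptotics of $\log Z_\beta$. For general $\theta$, (S21) gives

$$\Lambda^{-3}\log\Big\langle e^{\theta\Lambda\sum_jg(y_j/\Lambda)}\Big\rangle\to\frac1{\beta\pi^2}\int_0^1\big[(\alpha u+\theta g(u))_+^2-\alpha^2u^2\big]du .$$

The limit is differentiable at $\theta=0$. By Chernoff's inequality,

$$\Lambda^{-2}\sum_jg(y_j/\Lambda)\to\frac{2\alpha}{\beta\pi^2}\int_0^1u\,g(u)\,du$$

in probability. Approximating the indicator of a half-line from above and below, and taking $g=1$ for $u=\infty$, gives the limit of $\mathcal N(u)/\Lambda^2$. By (S20) this proves Theorem 2(iii). $\square$

### 4.5 The crossover

As a function of $\beta\ge0$ at fixed $\zeta$, $\log\Xi_\beta[\zeta]$ is convex and decreasing, with values in $[0,\|\zeta\|_1]$. For $\beta\ge1$ it follows that

$$|\log\Xi_\beta[\zeta]-\log\Xi_2[\zeta]|\le|\beta-2|\,\|\zeta\|_1 .$$

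Suppose that $\beta\to2$, that $\ell\to\infty$, and that $2\pi\zeta(\ell u)$ converges in $L^1(du)$ to a function $h(u)$. Approximate $h$ in $L^1$ by step functions. The last inequality, Lemmas 1(a) and 5, and the Lipschitz continuity of $\mathcal P$ give

$$\ell^{-1}\log\Xi_\beta[\zeta]\to\int_0^\infty\mathcal P(h(u))\,du .$$

If $\alpha\Lambda\to\lambda$, take $\ell=\Lambda$. By (S18) and dominated convergence, the hypothesis holds with $h(u)=\frac12e^{\lambda u}1_{u\le1}$. At the critical point with $\beta\downarrow2$, take $\ell=1/|\alpha|=2/(3(\beta-2))$, and then $h(u)=\frac12e^{-u}$. In both cases (S19) turns the limit into the statement of Theorem 2(iv). $\square$
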